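# Bootstrapped Ensembles Need Nearly One Head per State for Deep Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to explore in reinforcement learning is to train several value functions, or heads, each with its own random prior and reward noise, and to follow a random head in each episode. The perturbations are drawn once and kept, so the data come to depend on them. We determine, up to logarithmic factors, how many heads this method needs in tabular problems with $S$ states. For every ensemble size between $\log^7 S$ and $S/\log^3 S$ and every polynomially bounded noise scale, we construct an MDP on which the regret is linear with probability $0.99$. The MDP has horizon six, polynomially many actions and a single start state. Conversely, $O(S\log K)$ heads give $\sqrt K$ regret over $K$ episodes, whatever the number of actions.

## 1 Introduction

An agent that explores efficiently must keep track of what it does not know. Ensembles are a practical way to do this. Bootstrapped DQN [1], randomized prior functions [2] and ensemble randomized least-squares value iteration (RLSVI) [3] all fit $m$ value functions to perturbed copies of the data and follow one of them for a whole episode. Their cost grows with $m$, and in practice $m$ is a few dozen at most.

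The regret bounds for RLSVI [3, 4] assume that all perturbations are redrawn before every episode. A finite ensemble reuses its perturbations, and the same perturbations decide which data are collected. In multi-armed bandits this is harmless, and logarithmically many heads suffice. In linear bandits of dimension $d$, more than $d/2$ heads are needed [7]. That bound is proved for the unit ball, where a few random priors leave most directions uncovered. A table gives each state-action pair its own prior, so one might hope that tabular MDPs behave like multi-armed bandits. To our knowledge, no earlier result excludes a polylogarithmic ensemble.

In this paper we show that the required size is $\widetilde\Theta(S)$. The main result is the lower bound. We construct an MDP in which the agent's own exploration takes a majority vote of the heads at many states. It then averages away the noise wherever the vote is optimistic. The remaining noise makes every head pessimistic about the optimal policy, which is abandoned for good. No adversary observes the agent or chooses its start states.

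## 2 Background

We consider episodic MDPs whose states are partitioned into layers $1,\dots,H$, with $S$ states in total. Each state has its own set of at most $A$ actions. A state-action pair $x$ yields a reward in $[0,1]$ and either moves to the next layer or ends the episode. Every episode starts at $s_1$. If $\pi_k$ is the policy used in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(s_1)-V^{\pi_k}(s_1)\big).$$

We study the tabular form of ensemble RLSVI with Gaussian noise [3, Algorithms 6 and 8].

> **Algorithm 1** (Ensemble RLSVI).
>
> **Inputs:** number of heads $m$, noise scale $\sigma$, regularization $\lambda$.
>
> Draw priors $q^j(x)\sim N(0,\sigma^2/\lambda)$ independently for all heads $j$ and pairs $x$. In each episode:
>
> 1. Working backward through the layers, let $Q^j(x)$ minimize
> $$\sum_i\big(r_i+z_i^j+V^j(s_i')-q\big)^2+\lambda\big(q-q^j(x)\big)^2$$
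> over $q$. The sum runs over the transitions observed at $x$. Here $V^j(s)=\max_aQ^j(s,a)$, and $V^j=0$ after termination.
> 2. Draw a head uniformly and follow its greedy policy.
> 3. Store each new transition with independent noises $z^1,\dots,z^m\sim N(0,\sigma^2)$.

After $n$ visits to $x$, the solution is
$$Q^j(x)=\frac1{n+\lambda}\sum_{i=1}^n\big(r_i+V^j(s'_i)\big)+\sigma\,\xi^j_x(n),\qquad \xi^j_x(n)=\frac{W^j_x(n+\lambda)}{n+\lambda},\tag{1}$$
where the $W_x^j$ are independent standard Brownian motions.

Thus all heads plan in one regularized empirical model $(\hat r,\hat P)$, whose counts are divided by $n+\lambda$, and each adds its own reward noise. Let $V^{j,\pi}$ be head $j$'s value for a policy $\pi$. Let $d^\pi$ and $\hat d^\pi$ be the occupancy measures of $\pi$ under $P$ and $\hat P$. Telescoping gives
$$\begin{aligned}V^{j,\pi}(s_1)-V^\pi(s_1)&=\sum_x\hat d^\pi(x)\big[\sigma\xi^j+\hat r-r+(\hat P-P)V^\pi\big](x)\\&=\sum_x d^\pi(x)\big[\sigma\xi^j+\hat r-r+(\hat P-P)V^{j,\pi}\big](x).\end{aligned}\tag{2}$$

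**Assumption 1 (Polynomial tuning).** The numbers $\lambda>0$ and $\nu\ge0$ are fixed, and $0<\sigma\le S^\nu$.

Throughout, constants depend only on $\lambda$ and $\nu$.

## 3 Determining the Number of Heads

Our first result shows that an ensemble slightly smaller than the state space fails.

**Theorem 1 (Necessity of nearly $S$ heads).** *There are constants $C$ and $S_0$ with the following property. Let $S\ge S_0$, let Assumption 1 hold, and let*
$$\log^7S\le m\le S/\log^3S.$$
*Then there is an MDP with $S$ states, $H=6$, $A\le S^C$ and deterministic rewards on which, with probability at least $0.99$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\ge\sigma S^{-C}K\qquad\text{for all }K\ge S^C.$$

*Proof (sketch).* Take $\sigma=1$. At one state, the optimal action earns a small reward and moves to a uniformly random one of $L\approx S/5$ leaves. By (2), each head's estimate of this action includes the average of its noise over the leaves.

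Each leaf can also be reached from a voter state, where a head chooses between visiting it and staying out. After $T$ votes, the fraction that stayed out differs from $1/2$ by about $m^{-1/2}$. This difference has a constant negative correlation with the sum of the heads' noise at the leaf.

The MDP leaves a leaf alone if most votes stayed out. Otherwise it draws the agent back until the noise there is negligible. For every head, the leaf average then has mean of order $-(mT)^{-1/2}$ and fluctuation of order $(LT)^{-1/2}$. When $L\gg m$, all heads underestimate the optimal action, stop taking it, and receive no further evidence about it. The full proof is in the appendix. ∎

The dependence on $S$ cannot be improved beyond logarithms.

**Theorem 2 (Sufficiency of $S\log K$ heads).** *There is a constant $C$ such that, on every MDP, if $m\ge400S\log(K+1)$ and $\sigma\ge CH\sqrt{S\log(2SK)}$, then*
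$$\mathbb E\,\mathrm{Regret}(K)\le C\sigma S\sqrt{H^3AK}\,\log(2SAKm).$$

*Proof.* See the appendix. ∎

Any guarantee of the form $\mathrm{poly}(S,A,H)\sqrt K$ conflicts with Theorem 1 once $K$ is a large enough polynomial in $S$ and $1/\sigma$. For polynomially many episodes, the threshold therefore lies between $S/\log^3S$ and $O(S\log S)$. The case $S=1$ of Theorem 2 gives the logarithmic size for bandits.

The sketch above needs two mechanisms that an MDP does not obviously have. It must detect a relative difference of $m^{-1/2}$ between two counts, and it must run its stages in order. The environment has no memory across episodes, so both mechanisms use the agent's own table.

### 3.1 Counting with Unused Actions

At a state with very many actions, each head prefers an unused action with a high prior to any action already tried. Every visit therefore uses a new action.

Suppose each action has a small chance of reaching a state that we call a lamp. An action that did so on its only trial is a *token*. When the lamp's estimated value later rises, all heads prefer tokens. A second trial almost always misses the lamp and lowers the token's estimate for every head. Each further visit then removes exactly one token, regardless of which head is acting. This gives an exact counter shared by the ensemble.

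### 3.2 Keeping Time from a Fixed Start State

The value that a head assigns to a state with many actions runs down the order statistics of its priors, one step per visit. These order statistics concentrate, so the value is an accurate clock. We give five actions different small probabilities of reaching the clock, and different rewards. Each in turn looks best, at times that we choose, and the last remains best forever.

## 4 Related Work

Ensemble sampling for bandits was introduced by Lu and Van Roy [5]. In linear bandits, Janz, Litvak and Szepesvári [6] showed that $O(d\log K)$ models give $\sqrt K$ regret. Janz, Akhavan and Szepesvári [7] sharpened the regret and proved the $d/2$ lower bound, which is the closest result to Theorem 1. Hwang and Oh [8] study still smaller ensembles in that setting. Theorem 2 is a routine combination of the uniform optimism argument of [6, 7] with the analysis of RLSVI by Russo [4]. We include it to show that Theorem 1 is tight.

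Other tabular methods combine ensemble members through a maximum [9] or a quantile [10]. Theorem 1 does not apply to them. It concerns heads that are trained on their own targets and followed one at a time.

Kostrikov and Nachum [11] use noisy rewards and regularization toward a prior when bootstrapping the value of a fixed policy from independent data. They compute the sensitivity of the plug-in value to rewards and transitions, and the first line of (2) is the finite-difference form of that computation. Here the counts in (2) depend on the noise.

Adaptive sampling is known to bias sample means downward [12]. Combining many weak biases into a strong one is the idea behind attacks on reused holdout sets [13], and linear sketches also fail under adaptive inputs [14]. Those attacks are run by an external adversary with its own memory, whereas our environment is a fixed MDP. Lemma 2 below adapts the saturated-arm argument of Agrawal and Goyal [15].

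## 5 Conclusion

Tabular ensemble RLSVI needs $\widetilde\Theta(S)$ heads in the worst case, even at constant horizon and from a single start state. The hard instance depends on $(m,\sigma,\lambda)$, uses state-dependent action sets, and has large polynomial exponents that we have not optimized. We do not determine the threshold for a bounded number of actions. We also do not treat uncentered priors, or bootstrap masks in place of Gaussian noise.

## Broader Impact

Agreement within an ensemble is often read as confidence. Our result shows that an ensemble which collects its own data can be unanimously and permanently wrong. The instance is artificial and does not indicate how often this happens in applications.

## Appendix A: Proofs

Multiplying the rewards and $\sigma$ by a common factor leaves all actions unchanged. For Theorem 1 we therefore take $\sigma=1$ and use rewards in $[0,S^{-\nu}]$.

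Write $\ell=\log S$. Limits are as $S\to\infty$, uniformly over the allowed $m$. "With high probability" means with probability $1-o(1)$. Besides the Chernoff, Hoeffding, Bernstein and Azuma inequalities, we use two standard facts.

Time inversion and the Brownian maximal inequality give
$$\Pr\Big[\sup_{n\ge n_0}|\xi(n)|>y\Big]\le2e^{-y^2(n_0+\lambda)/2}.\tag{3}$$

If $k(n)$ counts the successes in $n$ independent trials with success probability $\alpha$, and $y_n>0$ is nondecreasing, the Hájek–Rényi inequality [16] gives, for $N\le\infty$,
$$\Pr\big[\exists\, 1\le n\le N:\ |k(n)-\alpha n|>y_n\big]\le\alpha\sum_{n\le N}y_n^{-2}.\tag{4}$$

### A.1 The Construction

**Constants.** Let $\kappa=\sqrt{\lambda/(1+\lambda)}$. Fix $\rho<1$ close enough to $1$ that
$$0<\frac1{2+\lambda}<\frac\rho{1+\lambda}<\frac1{1+\lambda}<\rho,\qquad\frac\rho{1+\lambda}<\frac{2\rho}{2+\lambda}.\tag{5}$$
Fix $\varepsilon>0$ such that every gap in (5) exceeds $20\varepsilon$ and
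$$(1+\varepsilon)(\kappa+\varepsilon)<1-\varepsilon.\tag{6}$$

**Parameters.** Set
$$L=\lfloor S/5\rfloor,\quad\alpha_0=S^{-\nu-5},\quad\zeta_0=\alpha_0^6,\quad R=50\alpha_0^{-4},\quad M=\alpha_0^{-10},$$
$$p=M^{-2},\quad\eta=2M^{-6},\quad T=M^9,\quad b=\frac1{40\sqrt{mT}}.$$
Note that $\eta pT/2=M$. The phase lengths and their timing are given by
$$(\Lambda_1,\Lambda_2,\Lambda_3,\Lambda_4)=(LT,\ S^3T,\ LM,\ LT^3),\qquad\Lambda=\Lambda_1+\dots+\Lambda_4,$$
$$\delta=\frac1{S\Lambda},\quad\alpha_1=\frac\delta S,\quad\zeta_1=\alpha_1^{12},\quad t_a=\frac2{\zeta_1}(\Lambda_1+\dots+\Lambda_a)\quad(1\le a\le4).$$

Let $B=S^\beta$, where the integer constant $\beta$ is large enough that $B^{\varepsilon^5}\ge t_4^3$. Let $\theta=\sqrt{2\log B/\lambda}=\Theta(\sqrt\ell)$. Define $\vartheta_1>\dots>\vartheta_4$ by
$$B\Pr[\xi(0)>\vartheta_a]=t_a/(2m).$$
All parameters lie between $S^{-C}$ and $S^C$.

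**States.** A *wide state of height $h$* has $\lceil B^{h^2}\rceil$ actions. In the table, $i$ ranges over $1,\dots,L$. Unlisted rewards are zero, and all unlisted probability ends the episode.

| State | Layer | Actions |
|---|---|---|
| start $s_1$ | 1 | One action, to the dispatcher or the clock with probability $1/2$ each. |
| dispatcher | 2 | Action $a\in\{1,\dots,5\}$ pays $\alpha_1\sum_{a'<a}\vartheta_{a'}$. It goes to the clock with probability $(5-a)\alpha_1$ and to destination $a$ with probability $\zeta_1$. |
| clock | 3 | Wide, of height $1$. |
| voter $v_i$ | 3 | *In* goes to $y_i$. *Out* goes to $c_i$ with probability $\eta$. |
| washer $u_i$ | 3 | *Wash* goes to $c_i$ with probability $\alpha_0$ and to $y_i$ with probability $\zeta_0$. *Skip* pays $\frac{\alpha_0\theta}2\big(\rho+\frac1{1+\lambda}\big)$. |
| test state | 3 | *Good* pays $b$ and goes to a uniform leaf. *Safe* ends the episode. |
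| leaf $y_i$ | 4 | One action. |
| counter $c_i$ | 4 | Wide, of height $\varepsilon$. A *latch* action goes to $g_2$. Any other action goes to $g_1$ with probability $p$. |
| lamps $g_1,g_2$ | 5 | Wide, of height $\varepsilon^2$. A *switch* action at $g_k$ goes to $e_k$. |
| sources $e_1,e_2$ | 6 | Wide, of heights $h_1=1$ and $h_2=\rho$. |

Destinations $1,\dots,5$ are a uniform voter, a uniform lamp, a uniform counter, a uniform washer, and the test state. Moves from the start or the dispatcher that skip layers pass through one-action relay states, four in all. This uses $4L+12\le S$ states. We pad with unreachable ones.

Each counter action is independently declared a latch with probability $p$. Each lamp action is independently declared a switch with probability $1/(S^2T)$. We prove that the conclusion holds with high probability over these labels and the run. It then holds with probability at least $0.99$ for some fixed labelling.

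### A.2 Wide States and Gates

**Lemma 1.** *With probability $1-O(S^{-2})$, the following event $\mathcal N$ holds for all heads.*

1. *At each wide state of height $h$, at least $2t_4$ actions have $\xi(0)\ge(1-\varepsilon)h\theta$.*
2. *Every action at such a state has $|\xi(0)|\le(1+\varepsilon)h\theta$, and $|\xi(n)|\le(1+\varepsilon)\kappa h\theta$ for all $n\ge1$.*
3. *Every other pair has $|\xi(n)|\le\theta$ for all $n$.*

*On $\mathcal N$, all values $V^j(s)$ are $O(\theta)$ in absolute value at all times.*

*Proof.* In part 1 the expected number is at least $B^{h^2(2\varepsilon-\varepsilon^2)}/O(\theta)\ge B^{\varepsilon^5}\ge t_4^3$, so Chernoff's bound applies. By (3), part 2 fails for a given action and head with probability at most $4B^{-h^2(1+\varepsilon)^2}$. These probabilities sum to $O(S^2B^{-2\varepsilon^5})$. Part 3 fails with probability $O(S^2/B)$. The last claim follows from (1), since $H=6$. ∎

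The next lemma says that the dispatcher and the washers make the intended choice at all but polynomially many visits.

**Lemma 2.** *Let $S^{-C}\le\Delta\le S^{-5}$. Consider a state with at most five actions. Action $a$ pays $r_a\le1/S$, goes to a fixed state $z$ with probability $\pi_a\le S^{-4}$, and goes to other states with total probability at most $\Delta^6$. Suppose that at each visit the head is uniform given the past.*

*Let $\mu^j(a)=r_a+\pi_aV^j(z)$, computed from the current values. Call a visit* clear, with answer $a^*$, *if $\mu^j(a^*)\ge\mu^j(a)+\Delta$ for all $j$ and all $a\ne a^*$. On $\mathcal N$, outside an event of probability $O(S^{-2})$, at most $50\Delta^{-4}$ clear visits ever select an action other than their answer.*

*Proof.* Put $n_1=\lceil\Delta^{-4}\rceil$. Among the first $n$ uses of $a$, let $k(n)$ count moves to $z$ and let $k'(n)$ count moves to other states. Outside probability $O(S^{-2})$, the following hold for each action.

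- For $n\le n_1$, we have $|k(n)-\pi_an|\le\sqrt{n/S}$ by (4), and $k'(n)=0$ by a union bound.
- For all $n$, both $k(n)$ and $k'(n)$ are within $n^{2/3}$ of their means, by (4).
- For $n\ge n_1$, every head has $|\xi^j(n)|\le\Delta/8$, by (3).
- For each $n\le n_1$, at least a quarter of the heads have $\xi^j(n)\ge0.1/\sqrt{n+\lambda}$, by Hoeffding's inequality and $m\ge\ell^7$.

By (1),
$$\big|Q^j(a)-\mu^j(a)-\xi^j(n)\big|\le\frac{\lambda|\mu^j(a)|+O(\theta)\big(|k(n)-\pi_an|+k'(n)\big)}{n+\lambda}.$$
The right side is $o(1)/\sqrt{n+\lambda}$ for $n\le n_1$ and $o(\Delta)$ for $n\ge n_1$.

Call an action *young* while $n<n_1$. A young action has $Q^j\ge\mu^j$ for at least a quarter of the heads. Any other action has $|Q^j-\mu^j|\le\Delta/4$ for all heads.

Young actions are selected at most $5n_1$ times. At a clear visit whose answer is not young, any mistake selects a young action. At a clear visit whose answer is young, at least a quarter of the heads would select a young action. This last property is determined by the past. By Azuma's inequality, it holds at no more than $40n_1$ visits, except with probability $e^{-\Omega(n_1)}$. There are thus at most $45n_1\le50\Delta^{-4}$ mistakes. ∎

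### A.3 The Schedule

Call the voters, washers, leaves, counters, lamps, sources and the test state *inner*. This set is closed under transitions, so the estimates at inner states depend only on the data and noise there.

For each episode, draw the following independently in advance: the head, the move from $s_1$, a coin of bias $\zeta_1$, and a sample of each of the five destinations. The coin decides whether the dispatcher, if reached, moves to a destination. An episode is an *entry* if it reaches the dispatcher and its coin succeeds. Episode $t$ is in *phase* $a$ if $t_{a-1}<t\le t_a$, where $t_0=0$ and $t_5=\infty$.

The *scheduled run* is the process on inner states in which every entry of phase $a$ goes to destination $a$. It uses the same heads and inner randomness as the true run. Its sequence of starting states, the *schedule*, is independent of the heads, labels, noise and inner transitions.

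**Lemma 3.** *With high probability, the true run agrees with the scheduled run on the inner states forever.*

*Proof.* By the estimates in Lemma 1, $(1-\varepsilon)\theta<\vartheta_a-\alpha_1<\theta$. The Gaussian hazard rate in this range is $O(\theta)$, and $\alpha_1\theta=o(\delta)$. Since $t_a/m\gg\delta^{-3}$, Chernoff bounds give the following for all heads and all $a\le4$, with high probability.

- For each sign, the number of clock actions with prior above $\vartheta_a\pm\alpha_1$ is $\frac{t_a}{2m}(1+o(\delta))$.
- The head visits the clock $\frac{t_a}{2m}(1\pm\delta+o(\delta))$ times by episode $(1\pm\delta)t_a$. Visits through the dispatcher contribute a relative $O(\alpha_1)$.

Also, except with probability $O(t_4^2/B)$, no action has prior above $\vartheta_4-\alpha_1$ for two different heads.

On $\mathcal N$, a used clock action stays below $(1-\varepsilon)\theta$ for every head, by (6). Each head therefore consumes its own high actions in decreasing order. Before episode $(1-\delta)t_4$, no head exhausts its list, so no head touches another's list. It follows that, for every head,
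$$V^j(\text{clock})\ge\vartheta_a+\alpha_1\ \text{ if }t\le(1-\delta)t_a,\qquad V^j(\text{clock})\le\vartheta_a-\alpha_1\ \text{ if }t\ge(1+\delta)t_a.$$

At the dispatcher, $\mu^j(a)-\mu^j(a+1)=\alpha_1\big(V^j(\text{clock})-\vartheta_a\big)$. Outside the four windows $(1\pm\delta)t_a$, each visit is therefore clear with $\Delta=\alpha_1^2$, and its answer is the current phase. By Lemma 2, the selected action differs from the phase at most $N=9\delta t_4+50\alpha_1^{-8}$ times.

An episode's coin is independent of its head and of the past. The probability that any of the first $N$ such visits is an entry is at most $\zeta_1N=18/S+50\alpha_1^4=o(1)$. ∎

We now analyze the scheduled run. With high probability, the schedule enters

- each voter $T_i=T(1+O(1/S))$ times,
- each lamp at least $S^3T/3$ times,
- each counter $D_i=M(1+O(1/S))$ times, and
- each washer at least $T^3/2$ times.

Condition on such a schedule. Inner wide states receive at most $t_4$ visits in total. On $\mathcal N$, every head therefore always has an unused action there with prior at least $(1-\varepsilon)h\theta$.

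### A.4 The Vote

Until a switch is used, each visit to a lamp takes an unused action, and $0\le V^j(g_k)\le(1+\varepsilon)\varepsilon^2\theta$. The label of an unused action is independent of the past. Phase 1 has at most $2LT$ entries, so with high probability it uses no switch.

In that case a used counter action has value at most $(1+\varepsilon)(\kappa+\varepsilon)\varepsilon\theta<(1-\varepsilon)\varepsilon\theta$. Throughout phase 1, a head visiting $c_i$ therefore takes its best unused action, and $V^j(c_i)$ equals that action's prior.

Define the *isolated run* $i$ by imposing this rule at $c_i$ and performing the $T_i$ entries at $v_i$. The isolated runs use disjoint randomness, so they are independent. The law of each is invariant under permutations of the heads. With high probability they all agree with phase 1.

In isolated run $i$, let $n_i$ be the final count of *in*, which is also the count at $y_i$. Let $N_i$ be the number of *tokens*, meaning counter actions whose one use led to $g_1$. Call leaf $i$ *kept* if $N_i>D_i$. For a large constant $C_1$, define
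$$\mathcal T_i=\Big\{|n_i-T/2|\le C_1T\sqrt{\ell/m},\quad\max_j|\xi^j_{y_i}(n_i)|\le C_1\sqrt{\ell/T}\Big\},$$
$$X_i^j=\xi^j_{y_i}(n_i)\,\mathbf 1\{i\text{ kept}\}\,\mathbf 1_{\mathcal T_i}.$$

**Lemma 4.** *With probability $1-O(S^{-2})$, the event $\mathcal T_i$ holds, some latch at $c_i$ has been used, $N_i\le3M$, and $|N_i-D_i|>R$. Moreover, $\mathbb EX_i^j\le-5b$ for large $S$.*

*Proof.* Each estimate in Steps 1–3 fails with probability $O(S^{-2})$.

*Step 1: the vote is nearly even.* Suppose *in* and *out* have counts $n,n'\le2T$. By (1),
$$Q^j(\text{in})-Q^j(\text{out})=\Gamma^j(n,n')-\frac{k(n')}{n'+\lambda}V^j(c_i),$$
where $k(n')$ counts moves to $c_i$ and
$$\Gamma^j(n,n')=\xi^j_{\rm in}(n)+\tfrac n{n+\lambda}\xi^j_{y_i}(n)-\xi^j_{\rm out}(n').$$
For fixed $(n,n')$, the $\Gamma^j$ are i.i.d. centered Gaussians with variance at least $1/(n'+\lambda)$.

By (4) and $\eta\sqrt T=2M^{-3/2}$, we have $k(n')\le2S^{-2}\sqrt{n'}$ for all $n'\le2T$. The term involving $V^j(c_i)$ is therefore at most $\tau=1/(S\sqrt{n'+\lambda})$ in absolute value. So the fraction of heads preferring *in* lies between $F^-$ and $F^+$, where
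$$F^\pm(n,n')=\frac1m\#\{j:\Gamma^j(n,n')>\mp\tau\},\qquad\mathbb EF^\pm=\tfrac12+O(1/S).$$

Hoeffding's inequality gives $F^\pm=\frac12+O(\sqrt{\ell/m})$ simultaneously for all $(n,n')$. By Azuma's inequality, the count $n(t)$ of *in* after $t$ votes differs from the sum of the successive fractions by $O(\sqrt{T\ell})$. Hence
$$n(t)=\tfrac t2\big(1+O(\sqrt{\ell/m})\big)\qquad\text{for }T/S\le t\le T_i.\tag{7}$$
Together with (3), this gives $\mathcal T_i$.

*Step 2: the margin is nearly a sum over heads.* Let
$$G^j(t)=W^j_{\rm in}(t/2)+W^j_{y_i}(t/2)-W^j_{\rm out}(t/2).$$
Fix $t\ge T/S$ and counts $n,n'=\frac t2(1+O(m^{-1/3}))$. This range includes (7).

The variable $\frac t2\Gamma^j(n,n')-G^j(t)$ has variance $O(tm^{-1/3})$, while $G^j(t)$ has variance $3t/2$. The signs of $\Gamma^j$ and $G^j$ therefore differ with probability $O(m^{-1/6})$. Thus $\mathbf 1\{\Gamma^j>\mp\tau\}-\mathbf 1\{G^j>0\}$ has mean $O(1/S)$ and variance $O(m^{-1/6})$. Bernstein's inequality and a union bound over $(t,n,n')$ give
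$$\Big|F^\pm(n,n')-\frac1m\#\{j:G^j(t)>0\}\Big|=O\Big(\sqrt{\ell m^{-7/6}}+\frac\ell m+\frac1S\Big)=o(m^{-1/2}).$$
The last step uses $m\ge\ell^7$.

Sum over $t$. The first $T/S$ votes are negligible, so
$$\sqrt m\Big(\frac{n_i}{T_i}-\frac12\Big)=U+o(1),\qquad U=\frac1{\sqrt m}\sum_{j=1}^m\Big(\frac1{T_i}\sum_{t=1}^{T_i}\mathbf 1\{G^j(t)>0\}-\frac12\Big).$$

*Step 3: the tokens record the margin.* By Chernoff bounds, uniform over the count of *out*, the counter receives $k=\eta(T_i-n_i)(1+O(1/S))$ visits.

In the isolated run, labels and outcomes at the counter do not affect the vote. Given the vote, $N_i$ is thus $\mathrm{Bin}(k,p(1-p))$, and the number of used latches is $\mathrm{Bin}(k,p)$. Both have mean $M(1+o(1))$. So some latch is used, $N_i\le3M$, and
$$\sqrt m\,(N_i-D_i)/M=-2U+o(1).\tag{8}$$
The largest atom of the conditional law of $N_i$ is $O(M^{-1/2})$. Hence $|N_i-D_i|\le R$ has conditional probability $O(R/\sqrt M)=O(\alpha_0)$.

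*Step 4: kept leaves are pessimistic on average.* The process $\bar W=m^{-1/2}\sum_jW^j_{y_i}$ is a standard Brownian motion. Put
$$Z=\frac{\bar W(T_i/2)}{\sqrt{T_i/2}},\qquad Y=\sqrt{T/2}\;\frac{\bar W(n_i+\lambda)}{n_i+\lambda}\,\mathbf 1_{\mathcal T_i}.$$
By Brownian scaling and continuity, $Y-Z\to0$ in probability. By Doob's inequality, $Y$ is bounded in $L^2$.

The pair $(U,Z)$ is a normalized sum of $m$ i.i.d. centered vectors with bounded third moments. We have $\operatorname{Var}Z=1$ and $\operatorname{Var}U\le1/4$. The correlation between $G^j(t)$ and $W^j_{y_i}(T_i/2)$ is $\sqrt{t/(3T_i)}$, so
$$\operatorname{Cov}(U,Z)=\frac1{T_i}\sum_{t=1}^{T_i}\sqrt{\frac t{6\pi T_i}}\longrightarrow c_0=\frac2{3\sqrt{6\pi}}.$$

Take any sequence of admissible parameters and schedules with $S\to\infty$. Pass to a subsequence on which $\operatorname{Var}U\to v^2$, where necessarily $c_0\le v\le1/2$. The central limit theorem, (8) and uniform integrability give
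$$\mathbb E\big[Y\mathbf 1\{i\text{ kept}\}\big]\longrightarrow-\frac{c_0}{v\sqrt{2\pi}}<-0.12.$$
The left side is therefore at most $-0.1$ for all large $S$. By symmetry among the heads,
$$\mathbb EX_i^j=\sqrt{2/(mT)}\;\mathbb E\big[Y\mathbf 1\{i\text{ kept}\}\big]\le-5b.\qquad∎$$

For fixed $j$, the $X_i^j$ are independent and bounded by $C_1\sqrt{\ell/T}$. By Hoeffding's inequality, their average exceeds $-4b$ with probability at most $e^{-\Omega(L/(m\ell))}\le e^{-\Omega(\ell^2)}$. So with high probability, the events of Lemma 4 hold for all $i$, and
$$\frac1L\sum_{i\text{ kept}}\xi^j_{y_i}(n_i)\le-4b\qquad\text{for every head }j.\tag{9}$$

### A.5 Acting on the Vote

**Lemma 5.** *With high probability, at the end of phase 4 each kept leaf still has count $n_i$, and each other leaf has count at least $T^2$.*

*Proof.* **Phase 2 raises the lamps' values.** Always $V^j(e_k)\in(1\pm\varepsilon)h_k\theta$. Except with probability $2e^{-\Omega(S)}$, each lamp uses a switch within its first $S^3T/6$ entries. From then on that switch has value at least
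$$\frac{(1-\varepsilon)\rho\theta}{1+\lambda}-2\varepsilon^2\theta>2\varepsilon^2\theta,$$
so every head selects it at every visit. Its count exceeds $S$ by the end of the phase. Thereafter $V^j(g_k)\in(h_k\pm2\varepsilon)\theta$.

**Phase 3 reads the counters.** There are at most $3LM$ tokens. With probability $1-O(LMp)$, none returns to $g_1$ on its second use. By (1), every head now assigns counter actions the following values, in units of $\theta$ and up to an error of $4\varepsilon$.

| Action | Value |
|---|---|
| token | $1/(1+\lambda)$ |
| latch used $n\ge1$ times | $\rho n/(n+\lambda)$ |
| former token, used twice | $1/(2+\lambda)$ |
| any other action | $0$ |

At the start of phase 3, no latch has been used twice. By (5), each visit removes one token until none remain. The next visit uses a latch for the second time. That latch then exceeds all other actions and is selected forever.

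If leaf $i$ is kept, more than $R$ tokens survive phase 3, and $V^j(c_i)\in\big(\frac1{1+\lambda}\pm4\varepsilon\big)\theta$ while any remain. Otherwise one latch is used more than $R$ times, and $V^j(c_i)\in(\rho\pm5\varepsilon)\theta$ from then on.

**Phase 4 resamples the leaves that are not kept.** Apply Lemma 2 at each washer, with $z=c_i$ and $\Delta=\alpha_0$. In both cases above, the two scores differ by at least $5\varepsilon\theta\alpha_0\ge\Delta$.

If $i$ is kept, visits are clear with answer *skip* while tokens remain. Removing all tokens would take more than $R$ mistakes, which Lemma 2 excludes. So *wash* is used at most $R$ times. The probability that any washer reaches its leaf within its first $R$ uses of *wash* is at most $LR\zeta_0=o(1)$.

If $i$ is not kept, all visits are clear with answer *wash*. That action is used at least $T^3/2-R$ times. Since $\zeta_0\ge1/M$, Chernoff's bound gives at least $T^2$ visits to $y_i$. ∎

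### A.6 Proof of Theorem 1

Let $n_*=\lceil mT\ell^{3/2}\rceil$. We first show that, with high probability in the scheduled run,
$$Q^j(\text{good})\le-2b\quad\text{for all }j\text{ whenever the count }n\text{ of good lies in }[n_*,10n_*].\tag{10}$$

Condition on phases 1–4, which do not involve the noise at the test state. Condition also on the sequence of leaves to which *good* will lead. Let $k_i$ count the appearances of $y_i$ among the first $n$ terms. With high probability, $k_i=\frac nL(1+O(1/S))$ for all $i$ and all $n$ in the range.

In phase 5, leaves are reached only through *good*. Let $\bar n_i$ be the count at $y_i$ after phase 4. By (1), the value $Q^j(\text{good})$ at count $n$ is conditionally Gaussian, with variance at most $2/n$ and mean
$$\frac{nb}{n+\lambda}+\sum_i\frac{k_i}{n+\lambda}\,\psi_i\,\xi^j_{y_i}(\bar n_i),\qquad\psi_i=\frac{\bar n_i+\lambda}{\bar n_i+\lambda+k_i}.$$

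By Lemma 5 and (3), leaves that are not kept have $|\xi^j_{y_i}(\bar n_i)|\le T^{-2/3}=o(b)$.

For kept leaves, $\bar n_i=n_i$. Since $m\le S/\ell^3$, we have $n/(LT)=O(\ell^{-3/2})$. The event $\mathcal T_i$ then gives
$$\psi_i=\psi+O\Big(\frac1{\ell\sqrt m}\Big),\qquad\psi=\Big(1+\frac{2n}{LT}\Big)^{-1}=1-o(1).$$
These leaves have noise $O(\sqrt{\ell/T})$. Replacing their weights $k_i\psi_i/(n+\lambda)$ by $\psi/L$ therefore changes the mean by $o(b)$. By (9), the mean is at most $-3b+o(b)$.

A union bound over $j$ and $n$ bounds all the Gaussian deviations by $O(\sqrt{\ell/n_*})=o(b)$. This proves (10).

Next consider *safe*, whose value is its noise. With high probability, at each count below $n_*$ at least a quarter of the heads give it a positive value. By (3), at all later counts every head gives it a value of at least $-b$.

Suppose *good* reaches count $n_*$. By (10), each of the next $8n_*$ visits selects *safe* with probability at least $1/4$. With high probability, *safe* reaches count $n_*$ within these visits. After that, every head prefers it forever. So *good* is used at most $10n_*$ times in total. By Lemma 3, the same holds in the true run.

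Call an episode *correct* if its policy selects action 5 at the dispatcher and *good* at the test state. Given the past and its head, a correct episode uses *good* with probability $\zeta_1/2$. With high probability there are thus at most $\lceil40n_*/\zeta_1\rceil\le S^C$ correct episodes.

Every other episode has regret at least $\zeta_1b/2$. Selecting action 5 and *safe* loses that amount. Selecting another dispatcher action loses at least $(\alpha_1\vartheta_4-\zeta_1)/2$, which is larger. Therefore
$$\mathrm{Regret}(K)\ge\tfrac12\zeta_1b\,(K-S^C)\qquad\text{for all }K.$$
Enlarging $C$, fixing the labels and rescaling by $\sigma$ completes the proof. ∎

### A.7 Proof of Theorem 2

Draw in advance an i.i.d. sequence of outcomes for each pair, independently of the noise. Fix a deterministic optimal policy $\pi^*$, and let $\iota=\log(2SAKm)$. Each event below fails with probability $O(1/K)$, which adds $O(H)$ to the expected regret.

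**Optimism.** By Hoeffding's inequality, at each of the $S$ pairs selected by $\pi^*$ and for all counts $n\le K$,
$$\big|\hat r-r+(\hat P-P)V^*\big|\le C'H\sqrt{\frac{\log(2SK)}{n+\lambda}}.$$
Condition on the outcome sequences and fix a vector of counts $(n_x)$ at these pairs. This determines $\hat d^{\pi^*}$. Put $\omega^2=\sum_x\hat d^{\pi^*}(x)^2/(n_x+\lambda)$.

In the first line of (2), the noise terms sum to a $N(0,\sigma^2\omega^2)$ variable, independently across heads. By Cauchy–Schwarz, the other terms sum to at most $C'H\sqrt{S\log(2SK)}\,\omega\le\sigma\omega$ in absolute value. Each head therefore has $V^{j,\pi^*}(s_1)\ge V^*(s_1)$ with probability at least $0.15$.

Fewer than $m/10$ heads do so with probability at most $e^{-m/200}$. A union bound over the $(K+1)^S$ count vectors shows that, in every episode, at least $m/10$ heads are *optimistic*, meaning $V^j(s_1)\ge V^*(s_1)$.

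**Estimation error.** For all pairs, heads and counts $n\le K$, standard concentration gives
$$|\xi^j|\le C'\sqrt{\frac\iota{n+\lambda}},\qquad|\hat r-r|+\|\hat P-P\|_1\le C'\sqrt{\frac{S\iota}{n+\lambda}}.$$
Hence $\|V^{j,\pi}\|_\infty=O(H\sigma\sqrt\iota)$. The second line of (2) then yields, for all $j$ and $\pi$,
$$|V^{j,\pi}(s_1)-V^\pi(s_1)|\le w(\pi):=C''H\sigma\sqrt S\,\iota\sum_x\frac{d^\pi(x)}{\sqrt{n_x+\lambda}}.$$

**Regret.** Let $\pi^j$ be the greedy policy of head $j$. For an optimistic head $j$ and any head $j'$, evaluating at $s_1$,
$$V^*-V^{\pi^{j'}}\le V^{j,\pi^j}-V^{j',\pi^j}+w(\pi^{j'})\le2w(\pi^j)+w(\pi^{j'}).$$
The first inequality uses that $\pi^{j'}$ is optimal for head $j'$.

Some optimistic head has $w(\pi^j)$ at most ten times the average over all heads. The conditional expected regret of an episode is therefore at most $21$ times the conditional expectation of $w(\pi_k)$.

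Each pair is visited at most once per episode. Writing $N_x$ for its final count,
$$\mathbb E\sum_{k\le K}\sum_x\frac{d^{\pi_k}(x)}{\sqrt{n_x+\lambda}}=\mathbb E\sum_x\sum_{n<N_x}\frac1{\sqrt{n+\lambda}}=O\big(\sqrt{SAHK}\big).$$
Multiplying by $21C''H\sigma\sqrt S\,\iota$ proves the theorem. ∎
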